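\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\Bon}{B_{\mathrm{on}}}
\newcommand{\Boff}{B_{\mathrm{off}}}
\newcommand{\Toff}{T_{\mathrm{off}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}

\title{The Price of Coordination in Transmitter-Receiver Energy Harvesting with Finite Batteries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A slotted link is considered whose transmitter and receiver harvest arbitrary energy sequences into finite batteries. The nodes share a clock but have no controller. Being \emph{on} costs at least one unit of energy, and a node hears from the other only when both are \emph{on}. For fixed transmit power and two batteries of size $b$, the optimal randomized competitive ratio for the number of bits delivered in $T$ slots is shown to be $\Theta(1+\log T/\log(b+1))$, for all $b$ and $T$. The algorithm uses a shared random seed and no feedback, while the lower bound allows unlimited two-way messages whenever both nodes are \emph{on}. For large batteries the ratio is found exactly: it tends to the integer $k$ when $b^k\ll T\ll b^{k+1}$, and $k$-fold larger batteries are asymptotically necessary and sufficient to match the offline optimum, up to an additive $O(b)$ bits. Bounds for power control and for unequal batteries are also derived.
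\end{abstract}

\begin{IEEEkeywords}
Energy harvesting, finite battery, coordination, online algorithm, competitive ratio.
\end{IEEEkeywords}

\section{Introduction}
When only the transmitter harvests energy, an optimal offline schedule for delivering a given number of bits is known \cite{YU}, as is a $2$-competitive online algorithm \cite{Vaze}. Nagda, Satpathi and Vaze \cite{NSV} let the receiver harvest as well, and showed that the ratio $2$ survives with infinite batteries. Their algorithm sees both batteries. The extended version \cite{SNV} names the removal of this central controller as a fundamental open issue. It also observes that with finite batteries the worst-case ratio of finish times is unbounded, and turns to random arrivals in that case.

Work on links without a controller has concentrated on random arrivals. Doshi and Vaze \cite{DV} approximate the throughput within a constant factor for unit batteries. Sharma, Murthy and Vaze \cite{SMV} fix a stationary arrival process and approach the centralized throughput with vanishing feedback as the batteries grow. Practical protocols for battery-free devices learn a distribution of charging times in order to wake up together \cite{GZ}. These results do not say what given batteries can guarantee when the arrivals are arbitrary.

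In this paper we answer that question, charging every attempt to reach the other node to the battery. To see where the loss comes from, suppose that the receiver holds $b$ units and must wait up to $w$ slots for the transmitter to recharge. It can afford to listen about once in $w/b$ slots, so the recharge goes unnoticed for about that long. A controller would use this time to drain the receiver's battery and make room for its next harvest. Moreover, the same situation can recur inside the unnoticed period, with the roles exchanged. About $\log_bT$ such periods can be nested in $T$ slots, and each costs one battery load.

The contributions are as follows.
\begin{itemize}
\item For fixed power and two batteries of size $b$, the optimal randomized competitive ratio is $\Theta(1+\log_{b+1}T)$. An online controller has ratio $1$ here, so the whole loss is due to coordination. The algorithm needs only a shared seed and carrier sensing at the receiver. Unlimited feedback therefore gains at most a constant factor. Without sensing or feedback, the ratio is $\Theta(1+\log(T/b))$ for $T\ge b$.
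\item For power control with any increasing concave rate function, and for unequal batteries, the logarithm is multiplied by an explicit factor $\kappa$ that depends only on the hardware. The bounds match up to constants when the transmitter's battery is at most polynomial in the receiver's, and $T$ exceeds a fixed power of the battery sizes.
\item For fixed power and $b\to\infty$ we find the exact ratio, allowing an additive $O(b)$ bits. It equals $k$ when $b^k\ll T\ll b^{k+1}$, and a deterministic algorithm with a one-bit handshake attains it. The formula extends to batteries in any fixed proportion, gives the exact value of enlarging them, and comes with a finish time guarantee. It also holds over an infinite horizon, with $T$ bounding the time needed to recharge.
\end{itemize}

Several of our tools are familiar. Choosing one scale at random is the classify-and-select method \cite{ABFR}. Hierarchical wake-up schedules are common in the sleeping model of distributed computing, e.g., \cite{BM}. There, as in low-energy clock synchronization \cite{BKO}, the number of wake-ups for one task is minimized, and there is neither harvesting nor overflow. Our lower bounds use Yao's averaging argument \cite{Yao}, and the first resembles the spine construction for branching processes \cite{LPP}.

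\section{System Model}
Time is slotted. The energy of each node is measured in units of the least energy that it needs to be \emph{on} for one slot. The battery capacities are positive integers, $C$ at the transmitter and $b$ at the receiver, and
\[
\mu=\min\{b,C\},\qquad \nu=\max\{b,C\}.
\]
An \emph{input} consists of arbitrary arrivals $\mathcal E_t\ge0$ at the transmitter and $\Gamma_t\ge0$ at the receiver, for $1\le t\le T$. In slot $t$ the transmitter uses power $p_t\in\{0\}\cup[1,P]$ and the receiver uses $a_t\in\{0,1\}$ units. Here $1\le P\le C$, so $P=1$ means fixed power and $P=C$ means no peak constraint. The batteries start empty, and their levels are
\[
X_t=\min\{C,X_{t-1}-p_{t-1}+\mathcal E_t\},\qquad Y_t=\min\{b,Y_{t-1}-a_{t-1}+\Gamma_t\}.
\]
We require $p_t\le X_t$ and $a_t\le Y_t$. Slot $t$ delivers $a_tg(p_t)$ bits, where $g$ is increasing and concave with $g(0)=0$.

A slot in which both nodes are \emph{on} is a \emph{contact}. At the end of a contact the nodes may exchange arbitrary messages for free. In any other slot they receive nothing. In an \emph{online algorithm}, each node chooses its action from the slot number, a shared random seed, its own arrivals so far, and the messages it has received. Its rule must respect its battery whatever it observes. The parameters $b,C,P,g,T$ are known, and the input does not depend on the seed.

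Let $\Bon$ be the number of bits that the algorithm delivers by slot $T$. Let $\Boff$ be the maximum for a controller that knows the whole input. The algorithm is $r$-competitive if $\E\Bon\ge\Boff/r$ on every input, and $\rho$ is the infimum of such $r$ over all algorithms.

For $P=1$, a controller needs no knowledge of the future. Indeed, the number $N(t)$ of contacts up to slot $t$ is limited only by $N(t)\le N(t-1)+1$, by each node's total harvest, and by the bounds $N(t)\le N(s-1)+\text{capacity}+\text{harvest in }(s,t]$. These are monotone in the earlier values of $N$. By induction, making a contact whenever possible maximizes every $N(t)$.

Define
\[
p^*=\min\{P,C/\mu\},\qquad V=\mu g(p^*),\qquad U=\max\{Cg(1),\,bg(P)\},\qquad \kappa=U/V.
\]
Concavity gives $g(p)\le pg(1)$ for $p\ge1$. Hence $\mu g(1)\le V\le U\le\mu\nu g(1)$, and $1\le\kappa\le\nu$. We use three elementary facts.
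\begin{itemize}
\item[(F1)] In any interval, a node spends at most its capacity plus its harvest after the first slot.
\item[(F2)] If a node harvests at least its capacity in $[s,t]$ and spends $z$ in $[s,t-1]$, its level in slot $t$ is at least its capacity minus $z$.
\item[(F3)] An interval in which one node harvests nothing delivers at most $U$ bits. If neither harvests, it delivers at most $V$ bits.
\end{itemize}
For (F2), either the battery is full at some time in $[s,t]$, or nothing overflows there. For the second part of (F3), there are at most $\mu$ contacts, of total power at most $C$, and Jensen's inequality applies.

\section{Online Algorithm}\label{sec:alg}
Let $m=\lceil\mu/2\rceil$, $L=\lceil\log_{b+1}T\rceil$ and $t^*=T-m+1$. For $0\le j\le L$ define the grid
\[
\cG_j=\{t\in[1,T]:\ t\equiv t^*\bmod m(b+1)^j\}.
\]
The algorithm uses the seed to choose uniformly among the following $L+2$ policies.

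\emph{GRID$(j)$, $0\le j\le L$:} At each $t\in\cG_j$, if $X_t\ge mp^*$, the transmitter sends a burst of $m$ slots at power $p^*$. If $Y_t\ge m$, the receiver listens in slot $t$. It stays \emph{on} for the other $m-1$ slots only if it senses a burst. A burst that is received is a \emph{success}, and delivers $mg(p^*)\ge V/2$ bits.

\emph{LAST:} The receiver is \emph{on} from the first slot with $Y_t\ge T-t+1$ until slot $T$. The transmitter uses power $p^*$ from the first slot with $X_t\ge p^*(T-t+1)$ until slot $T$. If there is no such slot, it uses power $X_T$ in slot $T$, provided that $X_T\ge1$.

\begin{lemma}\label{lem:last}
LAST delivers at least $fV/4$ bits, where $f=\min\{1,\Boff/U\}$.
\end{lemma}
\begin{proof}
Assume $f>0$ and let $x=f\mu/2$. Suppose first that $x\ge1$, and put $j=\lfloor x\rfloor$. An optimal schedule delivers at most $jg(P)\le fU/2$ bits after slot $T-j$, hence at least $fU/2$ bits by that slot. By then the receiver has harvested at least $fb/2\ge j$, and the transmitter at least $fC/2\ge jp^*$. These amounts fit in the batteries. So both nodes are \emph{on} in the last $j$ slots, and deliver $jg(p^*)\ge fV/4$ bits.

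Suppose that $x<1$. By slot $T$ the receiver has harvested at least $1$, and the transmitter at least $\max\{1,fC\}$. So slot $T$ is a contact with power at least $\min\{p^*,fC\}\ge xp^*$. It delivers at least $xg(p^*)=fV/2$ bits.
\end{proof}

To analyze GRID, scan an optimal schedule from slot $1$, and close a \emph{piece} as soon as it contains $2U$ bits. A piece contains at most $3U$ bits. In a piece, the schedule has at least $2b\ge m$ contacts and spends at least $2C$ at the transmitter. By (F1), each node harvests at least its capacity in every piece.

Discard the last complete piece, so that all others end before $t^*$. Join the others in consecutive pairs, called \emph{groups}. The number of groups is
\begin{equation}\label{eq:M}
M\ge\frac{\Boff}{6U}-\frac32 .
\end{equation}
The \emph{scale} of a group is the least $j$ for which it contains at most $b-m$ points of $\cG_j$. This exists because $\cG_L\subseteq\{t^*\}$. If a group of scale $j$ starts at $s$, its \emph{window} is $[s,t]$, where $t$ is the first point of $\cG_j$ after the group.

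\begin{lemma}\label{lem:window}
The window of each group of scale $j$ overlaps a success of GRID$(j)$.
\end{lemma}
\begin{proof}
Suppose not, and let the second piece start at $s'$. In $[s,t-1]$ the receiver is \emph{on} only at grid points of the group, so it spends at most $b-m$. It harvests at least $b$ in the first piece. By (F2), it listens at every grid point in $[s',t]$. Hence the transmitter starts no burst in $[s',t]$, and spends at most $(m-1)p^*$ there to finish an earlier one. It harvests at least $C$ in the second piece, and $(2m-1)p^*\le\mu p^*\le C$. So (F2) gives $X_t\ge mp^*$, and a burst starts at $t$. This is a contradiction.
\end{proof}

\begin{lemma}\label{lem:count}
If $M_j$ groups have scale $j$, then GRID$(j)$ has at least $M_j/4$ successes.
\end{lemma}
\begin{proof}
Number these groups in time order. The interval spanned by two consecutive ones contains a point of $\cG_j$. For $j=0$ this holds because it has at least $m$ slots. For $j\ge1$, each group contains at least $b-m+1\ge(b+1)/2$ points of $\cG_{j-1}$, so the interval contains $b+1$ consecutive points of $\cG_{j-1}$.

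Thus the window of group $i$ ends no later than group $i+2$. Group $i+3$, which has at least $m$ slots, separates it from the window of group $i+4$. Applying Lemma \ref{lem:window} to groups $1,5,9,\dots$ gives distinct successes.
\end{proof}

\begin{theorem}\label{thm:upper}
For all $b,C,P,g,T$, the algorithm is $48\kappa(\lceil\log_{b+1}T\rceil+2)$-competitive. Its transmitter uses no information from the receiver.
\end{theorem}
\begin{proof}
By Lemmas \ref{lem:last} and \ref{lem:count}, the numbers of bits delivered by the $L+2$ policies sum to at least $MV/8+fV/4$. If $f=1$, this is at least $\Boff/(48\kappa)$ by \eqref{eq:M}. If $f<1$, the second term alone is $\Boff/(4\kappa)$. Divide by $L+2$.
\end{proof}

\section{Lower Bound}\label{sec:lower}
The nested periods of the introduction are not enough for small batteries. A node that knows its depth in the nesting can make a fresh guess at every depth, and some guesses will succeed. We therefore construct an input in which each node's past has the same distribution at every depth. A single battery load of guesses must then be divided among all depths.

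\subsection{The input}
Fix an integer $D\ge1$ and an even integer $n\ge2$ with
\begin{equation}\label{eq:T}
T\ge\nu(32D)^n .
\end{equation}
All real intervals below are closed on the left and open on the right. Cut an interval $I$, from left to right, into \emph{segments} $I[1],I[2],\dots$ of lengths $|I|/2,|I|/4,\dots$. Cut each $I[c]$ into $D$ equal \emph{cells} $I[c,1],\dots,I[c,D]$. Starting from the level-$0$ cell $I_0=[1,T+1)$ and repeating in every cell defines the segments and cells of levels $1,\dots,n$.

Let node $1$ be the transmitter if $U=Cg(1)$, and the receiver otherwise. Node $1$ \emph{owns} the odd levels, and the other node, node $2$, owns the even levels. Below, `geometric' refers to the law $\Pr(c=j)=2^{-j}$, $j\ge1$, and all draws are independent.

For a node $u$ and a level-$i$ cell $I$, we define a random nonempty finite set of level-$n$ cells, called a \emph{$u$-pattern in $I$}. If $i=n$, it is $\{I\}$. Otherwise draw a geometric $c$.
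\begin{itemize}
\item If $u$ owns level $i+1$, choose a uniform cell in each of $I[1],\dots,I[c]$, and take the union of $u$-patterns in these cells.
\item If not, take a $u$-pattern in a uniform cell of $I[c]$ only.
\end{itemize}

The input is generated in $n$ steps. In step $i$, draw a geometric $c_i$ and a uniform $r_i\in\{1,\dots,D\}$, and set
\[
J_i=I_{i-1}[c_i],\qquad I_i=I_{i-1}[c_i,r_i].
\]
For each $c<c_i$, the owner $u$ of level $i$ is given a $u$-pattern in a uniform cell of $I_{i-1}[c]$. The members of these patterns are its \emph{leaves from step $i$}. A node harvests $\nu$ units in every slot that lies in one of its leaves, and nothing in other slots.

The part of $I_{i-1}$ to the left of $I_i$ is the \emph{zone} $Z_i$. The leaves from step $i$ lie in $Z_i$, so only the owner of level $i$ harvests there. Nothing is harvested after $Z_n$.

\begin{lemma}\label{lem:off}
$\E\Boff\ge nU/16$.
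\end{lemma}
\begin{proof}
Given $c_j\ge2$, the variable $c_j-1$ is geometric. So the last leaf from step $j$ has length $TD^{-n}2^{-S}$, where $S$ is a sum of $n$ independent geometric variables. The mean and the variance of $S$ are $2n$, and Chebyshev's inequality gives $\Pr(S>5n)\le1/9$. If $S\le5n$, the leaf contains at least $\nu$ slots by \eqref{eq:T}.

Call an odd $i$ good if steps $i$ and $i+1$ each produce a leaf with at least $\nu$ slots. This has probability at least $\frac14-2\cdot\frac12\cdot\frac19>\frac18$. For a good $i$, node $1$ is filled in the first leaf, and node $2$ is later refilled in each of $\nu$ consecutive slots. The controller stays \emph{off} until those slots. It then uses power $1$ for $C$ slots if node $1$ is the transmitter, and power $P$ for $b$ slots otherwise. This delivers $U$ bits for every good $i$.
\end{proof}

\subsection{What the nodes can achieve}
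Let $\cF_i$ denote all draws of steps $1,\dots,i$. Fix $i\ge0$ and a node $u$. For each level $j>i$ owned by $u$, let $H_j$ be the set of leaves of $u$ from steps $i+1,\dots,j$.

\begin{lemma}\label{lem:same}
Given $\cF_i$ and the event $c_j\ge2$, the set $H_j$ is distributed as a $u$-pattern in $I_i$.
\end{lemma}
\begin{proof}
We use downward induction on $i$. For $i=j-1$, the set consists of patterns in uniform cells of the first $c_j-1$ segments of $I_i$. Since $c_j-1$ is conditionally geometric, this is a $u$-pattern in $I_i$.

For $i<j-1$, the event $c_j\ge2$ is independent of step $i+1$. That step gives $u$ patterns in the segments before $J_{i+1}$ exactly when $u$ owns level $i+1$. By induction, the later leaves form a $u$-pattern in $I_{i+1}$, which is a uniform cell of $J_{i+1}$. Together these form a $u$-pattern in $I_i$.
\end{proof}

The law in Lemma \ref{lem:same} does not depend on $j$. This makes the next bound independent of $n$.

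\begin{lemma}\label{lem:guess}
Condition on $\cF_i$. Let $W$ assign a set of at most $\nu$ slots to each possible $u$-pattern in $I_i$. Then
\[
\E\sum_j \mathbf 1\{c_j\ge2\}\,|W(H_j)\cap I_j|\le\frac{\nu}{2D},
\]
where $j$ ranges over the levels greater than $i$ that are owned by $u$.
\end{lemma}
\begin{proof}
For a pattern $H$, let $N_j(H)$ be the level-$j$ segment that immediately follows the one containing the last member of $H$. It lies inside the level-$(j-1)$ cell containing that member, and outside the level-$j$ cell containing it. Hence the sets $N_j(H)$ are disjoint for different $j$.

If $c_j\ge2$, then $J_j=N_j(H_j)$. Also, $r_j$ is independent of $(c_j,H_j)$, and $\Pr(c_j\ge2)=1/2$. By Lemma \ref{lem:same}, the expectation equals
\[
\frac1{2D}\,\E\sum_j|W(H)\cap N_j(H)|
\]
for a single $u$-pattern $H$ in $I_i$. By disjointness the sum is at most $\nu$.
\end{proof}

Now fix an online algorithm and a value of its seed. For $i\ge1$, let $\cF_i^-$ denote all draws in $\cF_i$ except $r_i$.

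\begin{lemma}\label{lem:contact}
For $1\le i\le n$, given $\cF_i^-$, the probability of a contact in $Z_{i+1}\cup\dots\cup Z_n$ is at most $3\nu/D$.
\end{lemma}
\begin{proof}
Let $t\in Z_z$ be the first such contact, and let $u$ be the node that does not own level $z$. We bound the probability for each of the two choices of $u$.

\emph{Case 1: $u$ has no leaf from steps $i+1,\dots,z$.} Consider the run in which all arrivals stop at the start of $J_i$. It is determined by $\cF_i^-$, and in it $u$ is \emph{on} at most $\nu$ times from the start of $J_i$. The true run agrees with it before $I_i$. Let $t'\le t$ be the first slot of $I_i$ in which $u$ is \emph{on} in the true run. From the start of $I_i$ until its decision in slot $t'$, node $u$ receives no energy and no message. It therefore takes the same actions in both runs, and is \emph{on} at $t'$ in both. So $I_i$ contains one of at most $\nu$ slots that do not depend on $r_i$. This has probability at most $\nu/D$.

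\emph{Case 2: $u$ has such a leaf.} Let $j<z$ be the last of these steps that gives it one. Then $c_j\ge2$ and $t\in Z_z\subseteq I_j$. Condition on $\cF_i$, which determines the run before $I_i$. For a pattern $H$ in $I_i$, continue the rule of $u$ from the start of $I_i$, with the arrivals given by $H$ and with no contacts. Let $W(H)$ be the set of slots after the last member of $H$ in which $u$ is \emph{on}. By (F1), $|W(H)|\le\nu$.

In the true run there is no contact in $I_i$ before $t$, and the arrivals of $u$ in $I_i$ up to $t$ are those given by $H_j$. Hence $t\in W(H_j)\cap I_j$. By Lemma \ref{lem:guess}, this happens for some $j$ with probability at most $\nu/(2D)$.

Adding both cases for both nodes gives $3\nu/D$.
\end{proof}

Lemma \ref{lem:contact} conditions on the entire past of both nodes. It can therefore be applied again after a contact, whatever was said in it.

\begin{lemma}\label{lem:on}
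If $D=9\nu^2$, then $\E\Bon\le2V$, even if bits delivered after slot $T$ are counted.
\end{lemma}
\begin{proof}
Nothing is delivered in $Z_1$, where node $2$ is empty. By (F3), each other zone delivers at most $U$ bits, and all slots after $Z_n$ together deliver at most $V$.

Let $\tau_1$ be the first index of a zone with a contact. Let $\tau_{s+1}$ be the first such index that is at least $\tau_s+2$, with value $\infty$ if there is none. Put $q=3\nu/D=1/(3\nu)$. Lemma \ref{lem:contact} with $i=1$ gives $\Pr(\tau_1<\infty)\le q$. For $i<n$, the event $\tau_s=i$ is determined by $\cF_i$, hence by $\cF_{i+1}^-$. The lemma then gives $\Pr(\tau_{s+1}<\infty\mid\tau_s=i)\le q$. Thus $\Pr(\tau_s<\infty)\le q^s$. Every zone with a contact has index $\tau_s$ or $\tau_s+1$ for some $s$, so
\[
\E\Bon\le V+\frac{2Uq}{1-q}\le V+\frac U\nu\le2V. \qedhere
\]
\end{proof}

\begin{theorem}\label{thm:lower}
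For all $b,C,P,g,T$,
\[
\frac{\kappa}{16}\left\lfloor\frac{\log_{\nu+1}T}{18}\right\rfloor\ \le\ \rho\ \le\ 48\kappa\big(\lceil\log_{b+1}T\rceil+2\big).
\]
The lower bound holds even if the online algorithm has unlimited time after the last arrival. In particular:
\begin{enumerate}
\item If $C=b$ and $P=1$, then $\rho=\Theta(1+\log_{b+1}T)$ for all $b$ and $T$.
\item If $C\le(b+1)^d$ and $T\ge(\nu+1)^{18}$, then $\rho=\Theta(\kappa\log_{b+1}T)$, with constants depending only on $d\ge1$.
\end{enumerate}
\end{theorem}
\begin{proof}
The upper bound is Theorem \ref{thm:upper}. For the lower bound take $D=9\nu^2$ and $n=2\lfloor\frac1{18}\log_{\nu+1}T\rfloor$, which we may assume is positive. Then \eqref{eq:T} holds, since $288\nu^3\le(\nu+1)^9$. Average the guarantee of an $r$-competitive algorithm over the input. Lemmas \ref{lem:off} and \ref{lem:on} give $2V\ge nU/(16r)$, that is, $r\ge n\kappa/32$. The special cases follow, using $\kappa=1$ and $\rho\ge1$ for the first.
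\end{proof}

For example, take the Gaussian rate $g(p)=\log(1+p)$ with $C=P=b$. Then $\kappa=\log_2(1+b)$, and $\rho=\Theta(\log T)$ for $T\ge(b+1)^{18}$. The battery size cancels.

The same arguments show what sensing is worth. Call an algorithm \emph{blind} if each node uses only the clock, the seed and its own arrivals.

\begin{theorem}\label{thm:blind}
For $C=b\le T$ and $P=1$, the optimal ratio of blind algorithms is $\Theta(1+\log(T/b))$.
\end{theorem}
\begin{proof}
For the upper bound, use grids of spacing $m2^j$ through $t^*$, for $0\le j\le L=\lceil\log_2(T/m)\rceil$, and let both nodes follow the transmitter's rule in GRID. Define the scale of a group as the least $j$ for which it contains no point of $\cG_j$. From the start of the group to the next grid point, each node harvests at least $b$ and spends at most $m-1$. By (F2), a success starts at that point. A group of scale $j$ has $j\ge1$ and contains a point of $\cG_{j-1}$, so two such groups span a point of $\cG_j$. The counting in Lemma \ref{lem:count} and Theorem \ref{thm:upper} now gives the ratio $48(L+2)$.

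For the lower bound, take $D=1$ and the largest even $n$ satisfying \eqref{eq:T}. We may assume $n\ge2$, since the ratio is at least $1$. Fix the seed. Let $W(H)$ be the set of slots after the last member of $H$ in which $u$ is \emph{on} when its arrivals are given by $H$. At a contact in $Z_z$, the node $u$ that does not own level $z$ has energy, so it has a leaf from an earlier step. If $j$ is the last such step, the contact lies in $W(H_j)\cap I_j$, where now $i=0$. By Lemma \ref{lem:guess}, the zones contain at most $b$ contacts in expectation. Hence $\E\Bon\le2V$, and Lemma \ref{lem:off} gives a ratio of at least $n/32$.
\end{proof}

\section{Exact Ratio for Large Batteries}
In this section $P=1$ and $g(1)=1$, so each contact delivers one bit. We allow the online nodes batteries of sizes $\sigma C$ and $\sigma b$, while the controller keeps $C$ and $b$. Fix an integer $k\ge1$ and numbers $\sigma,\beta\ge1$, and let $\mu\to\infty$ with $\nu=\beta\mu$. Constants in $O(\cdot)$ may depend on $k,\sigma,\beta$. Put
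\[
R=\lceil k/2\rceil+\beta\lfloor k/2\rfloor,\qquad \theta=\min\{1,\sigma/R\}.
\]
For equal batteries, $R=k$. We show that $\theta$ is the best fraction of $\Boff$ that can be guaranteed when $\mu^k\ll T\ll\mu^{k+1}$.

\subsection{The algorithm PROBE}
Assume $T=o(\mu^{k+1})$. Fix a small $\eps>0$ with $1/\eps$ an integer, and set
\[
Q=\lceil\eps^3\mu\rceil,\qquad K=Q/\eps,\qquad \eta=kK/\eps,\qquad \ell_i=\lceil\eps\mu\rceil Q^i\quad(0\le i\le k).
\]
For large $\mu$ we have $\ell_k\ge T$, and $kK$, $\eta$ and $\ell_0$ are all $O(\eps\mu)$.

\emph{Accounts:} Each node divides its battery into two probe accounts of size $kK$, one filling and one active, and a data account that takes the remaining space. A fraction $\eps$ of each arrival goes to the filling account and the rest to the data account. Any excess is ignored, so the battery always holds at least the sum of the accounts. A slot in which the filling account becomes full is a \emph{mark}. That account then becomes active, and the other is reset to zero and starts filling. In an interval without a mark, the node harvests less than $\eta$.

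\emph{Probing:} The \emph{age} of a node in slot $t$ is $t-s$, where $s\le t$ is its latest mark. A node that has had a mark is \emph{on} in slot $t$ if, for some $0\le i<k$, $t$ is a multiple of $\ell_i$ and its age is less than $K\ell_i$. This costs at most $kK$ units per mark, and the active account pays.

\emph{Sending:} After each contact, the nodes tell each other whether their data accounts still hold a unit. If both do, both stay \emph{on} in the next slot and pay from their data accounts. Otherwise the contact is \emph{terminal}. In all other slots a node is \emph{off}. Data energy is therefore spent only in contacts.

Fix any offline schedule that stops by slot $T$. Let $A(I)$ and $B(I)$ be the numbers of bits that PROBE and this schedule deliver in an interval $I$. PROBE may keep running after $T$.

\begin{lemma}\label{lem:silent}
If PROBE has no contact in $I$, then $B(I)\le\Lambda:=(R-1)\mu+k\eta+\ell_0$.
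\end{lemma}
\begin{proof}
We may assume $I\subseteq[1,T]$. Until both nodes have had a mark, the schedule delivers fewer than $\eta$ bits. Let $[s_1,e]$ be the rest of $I$. Let $s_{i+1}$ be the first slot such that both nodes have a mark in $[s_i,s_{i+1}]$, or $e+1$ if there is no such slot up to $e$.

We claim that $[s_i,e]$ has fewer than $\ell_{k-i}$ slots, for $1\le i\le k$. In $[s_1,e]$ both ages are less than $T\le K\ell_{k-1}$. Both nodes thus probe at every multiple of $\ell_{k-1}$, and the interval can contain none. If the claim holds for $i<k$, both ages in $[s_{i+1},e]$ are less than $\ell_{k-i}\le K\ell_{k-i-1}$. So this interval contains no multiple of $\ell_{k-i-1}$, which proves the claim. In particular, $B([s_k,e])\le\ell_0$.

In each $[s_i,s_{i+1})$, $1\le i<k$, some node has no mark. By (F1), the schedule delivers there at most that node's capacity plus $\eta$. If $s_{i+1}\le e$, this node has a mark at $s_{i+1}$, so the other node has no mark in $[s_{i+1},s_{i+2})$. The nodes can thus be chosen alternately, and their capacities sum to at most
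\[
\lceil(k-1)/2\rceil\nu+\lfloor(k-1)/2\rfloor\mu=(R-1)\mu. \qedhere
\]
\end{proof}

Define
\[
\theta'=\min\Big\{1-\eps,\ \min_{\gamma\in\{\mu,\nu\}}\frac{\sigma\gamma-2kK-1}{\gamma+\Lambda}\Big\}.
\]
Since $\gamma+(R-1)\mu\le R\gamma$, we have $\theta'\ge\theta-O(\eps)>0$ for small $\eps$ and large $\mu$.

\begin{lemma}\label{lem:terminal}
At every terminal contact $e$, $A([1,e])\ge\theta'B([1,e])-1$. At every slot $t$, $A([1,t])\ge\theta'(B([1,t])-\Lambda)-1$.
\end{lemma}
\begin{proof}
An interval $I$ with no terminal contact consists of slots without contact followed by consecutive contacts. By Lemma \ref{lem:silent},
\begin{equation}\label{eq:open}
B(I)\le\Lambda+A(I).
\end{equation}
So the second statement follows from the first, which we prove by induction on $e$.

Take a node whose data account holds less than one unit after slot $e$, and let $\gamma$ be its offline capacity. Suppose that the account has never been full. Then all but one unit of a fraction $1-\eps$ of the node's harvest has been spent in contacts. As $B([1,e])$ is at most that harvest, the statement holds.

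Otherwise, let $s\le e$ be the last slot in which the account was full after the arrival. Let $a$ be the node's harvest in $(s,e]$. No data energy overflows in $(s,e]$, so
\[
A([s,e])\ge\sigma\gamma-2kK-1+(1-\eps)a\ge\theta'(\gamma+\Lambda+a).
\]
By (F1), $B([s,e])\le\gamma+a$. Let $e'$ be the last terminal contact before $s$, or $0$ if there is none. Applying \eqref{eq:open} to $(e',s)$ gives $A((e',e])\ge\theta'B((e',e])$. Add the statement for $e'$.
\end{proof}

In words, PROBE may miss $\Lambda$ bits before a battery overflows, but it then delivers that whole battery before the node runs dry.

\subsection{Optimality}
\begin{theorem}\label{thm:exact}
Let $P=1$, fix $k,\sigma,\beta$, and let $\mu\to\infty$.
\begin{enumerate}
\item If $T=o(\mu^{k+1})$, a deterministic algorithm that exchanges one bit in each direction per contact achieves
\[
\Bon\ge(\theta-o(1))\Boff-O(\mu)
\]
on every input. Moreover, whenever the controller can deliver $B_0$ bits by a slot $\Toff\le T$, the algorithm delivers $(\theta-o(1))B_0-o(\mu)$ bits by slot $(1+o(1))\Toff+O(\mu)$.
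\item If $T/\mu^k\to\infty$, every randomized online algorithm has inputs with $\Boff/\mu\to\infty$ and
\[
\E\Bon\le(\theta+o(1))\Boff,
\]
even if bits delivered after slot $T$ are counted.
\end{enumerate}
\end{theorem}
\begin{proof}
We prove both parts with errors $O(\eps)$ for fixed $\eps$ and large $\mu$. Letting $\eps\to0$ slowly then gives the theorem.

\emph{Part 1.} The first claim is Lemma \ref{lem:terminal}. For the second, we may assume $B_0\ge\eta$, so both nodes have a mark by $\Toff$. Take the least $i\ge0$ with $\Toff\le K\ell_i$, and note that $i<k$. Let $t$ be the first multiple of $\ell_i$ with $t\ge\Toff$. Then $t\le K\ell_i$, so both nodes probe and $t$ is a contact. If $i\ge1$, then $\ell_i=\eps K\ell_{i-1}<\eps\Toff$. In all cases $t\le(1+\eps)\Toff+\ell_0$.

Either $[t,t+\lceil\Lambda\rceil]$ contains a terminal contact, or all its slots are contacts. In both cases Lemma \ref{lem:terminal} shows that at least $\theta'B_0-1$ bits are delivered by slot $t+\lceil\Lambda\rceil$.

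\emph{Part 2.} If $\sigma\ge R$, it is enough to refill both nodes in every slot. Otherwise put $D=\lceil\mu/\eps\rceil$ and $w_i=\nu D^{k-i}$ for $1\le i\le k$. Divide time into $M=\lfloor T/(5w_1)\rfloor$ frames of $5w_1$ slots. Since $w_1$ is of order $\mu^k$, we have $M\to\infty$.

In a frame starting at $t_0$, draw $t_i-t_{i-1}$ uniformly from $\{w_i+1,\dots,2w_i\}$ for $1\le i\le k$. All draws are independent, and $t_k+\mu\le t_0+5w_1$. Let $u_i$ be the node with the larger battery for even $i$, and the other node for odd $i$, breaking a tie arbitrarily. For $0\le i<k$, node $u_i$ harvests $\sigma\nu$ in every slot of $[t_i,t_i+\nu]$. Node $u_k$ harvests $\sigma\nu$ in slot $t_k$. There are no other arrivals.

At each $t_i$ with $1\le i<k$, the controller starts to empty the full battery of $u_{i-1}$. It finishes before slot $t_i+\nu$, which leaves $u_i$ full. At $t_k$ both nodes are full and deliver $\mu$ more bits. Thus $\Boff\ge MR\mu$ on every such input.

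Now fix the seed of an online algorithm. For $1\le i<k$, condition on all draws up to $t_{i-1}$, and consider the run with no arrivals after $t_{i-1}+\nu$. In it, $u_{i-1}$ is \emph{on} in at most $\sigma\nu$ later slots. The true run agrees with it before $t_i$. As in Case 1 of Lemma \ref{lem:contact}, the first slot of $[t_i,t_{i+1})$ in which $u_{i-1}$ is \emph{on} must be one of these slots. A given slot lies in $[t_i,t_i+2w_{i+1})$ with probability at most $2/D$. Hence $[t_i,t_{i+1})$ contains a contact with probability at most $2\sigma\nu/D$. By (F1) it contains at most $\sigma\nu$ contacts, so it delivers $O(\eps\mu)$ bits in expectation.

Nothing is delivered before the first $t_1$. From $t_k$ until just before the next frame's $t_1$, or forever after the last $t_k$, the smaller battery harvests nothing after the first slot. Each such period delivers at most $\sigma\mu$ bits. In total $\E\Bon\le M(\sigma+O(\eps))\mu$. After averaging over the seed, some input satisfies the same bound.
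\end{proof}

For equal batteries and $\sigma=1$, the optimal ratio is thus a staircase. If $T=b^\alpha$ with $\alpha>1$ not an integer, it tends to $\lfloor\alpha\rfloor$, up to the additive term. The deadline itself is not the cause of the loss, as the next result shows.

\begin{corollary}
In the setting of Theorem \ref{thm:exact}, let $T/\mu^k\to\infty$ and $T=o(\mu^{k+1})$. Consider infinite inputs in which each node harvests at least $\mu$ in every $T$ consecutive slots. The best fraction of the long-run offline throughput that an online algorithm can guarantee tends to $\theta$. The converse holds even for a jointly stationary ergodic arrival process whose law is known to both nodes.
\end{corollary}
\begin{proof}
For small $\eps$ we have $\eta<\mu$, so each node has a mark in every $T$ consecutive slots. Ages are then always less than $T$. This is the only property of the horizon used in Lemmas \ref{lem:silent} and \ref{lem:terminal}, which therefore hold at all times.

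For the converse, constant arrivals suffice if $\sigma\ge R$. Otherwise, repeat the independent frames of Part 2 forever and shift them by a uniform random phase. The process is stationary and ergodic. It is admissible because $T\ge10w_1$ for large $\mu$. The bounds for each frame are unchanged, and the initial partial frame does not affect the throughput.
\end{proof}

\emph{Discussion:} These results are consistent with \cite{SMV}, where the arrival process stays fixed while the batteries grow. For equal batteries and fixed power, they locate the boundary of that regime. Coordination is asymptotically free if recharging takes $o(b^2)$ slots. Beyond that, each further factor of $b$ in the recharge time calls for one more battery load of storage. All our algorithms rely on a common clock, and the lower bounds rely on being \emph{on} having a cost. We have not determined the sharp constant for small batteries, the transition at $T$ of order $\mu^k$, or the order of $\rho$ when $C$ is superpolynomial in $b$.

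\end{document}
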